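# The rate of convergence of nested Krylov methods based on GCR

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Sturler's method GCRO($m$) keeps one search vector from each run of $m$ inner GMRES steps. His optimality theorem shows that the $k$th iterate is optimal over a space of dimension $k+m-1$, whereas full GMRES, for the same number of matrix–vector products, optimizes over a space of dimension $km$. We show that in the worst case the discarded directions cost only a constant factor. Let the matrix be real, with field of values in a compact convex set that is symmetric about the real axis, excludes the origin, and lies in a sector $|\arg z|\le\theta<\pi/2$. Full GMRES then satisfies the relative residual bound $3\gamma^{km}$, where $\gamma$ is the optimal convergence factor of the set. We prove that the unmodified GCRO($m$), in exact arithmetic, satisfies the bound $3\gamma^{ckm}$ for all $k$ and $m$. The constant $c>0$ is very small, but it depends only on $\theta$. No logarithmic factor is lost, and the rate is governed by the set itself rather than by the enclosing sector.

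*Keywords:* Nonsymmetric linear systems; GCR; GCRO; GMRES; Field of values; Faber polynomials

*AMS classification:* 65F10

## 1. Introduction

Full GMRES [14] gives the smallest residual available from a Krylov subspace, but it stores a basis of that subspace. Restarting limits the storage and can slow convergence severely. The method GCRO of de Sturler [3] lies between the two. It uses GCR [6] as the outer method and GMRES with a projected operator as the inner method.

Consider $Ax=b$ with $x_0=0$ and $r_0=b$. After $k-1$ outer iterations we have matrices $U_{k-1}$ and $C_{k-1}=AU_{k-1}$, with $C_{k-1}^TC_{k-1}=I$, and the residual $r_{k-1}=(I-C_{k-1}C_{k-1}^T)b$. Let $B_k$ be the restriction of $(I-C_{k-1}C_{k-1}^T)A$ to $\operatorname{range}(C_{k-1})^\perp$, and write $K^m(B,r)=\operatorname{span}\{r,Br,\dots,B^{m-1}r\}$. The $k$th outer iteration is as follows.

1. Use GMRES to find $\hat u_k\in K^m(B_k,r_{k-1})$ minimizing $\|r_{k-1}-B_k\hat u_k\|$.
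2. Set $\bar c_k=B_k\hat u_k$ and $r_k=r_{k-1}-\bar c_k$.
3. Append $\bar c_k/\|\bar c_k\|$ to $C_{k-1}$ and its preimage under $A$ to $U_{k-1}$. Then $x_k=U_kC_k^Tb$.

The main theorem of [3], Theorem 2.2, states that $x_k$ minimizes the residual over $\operatorname{range}(U_{k-1})\oplus K^m(B_k,r_{k-1})$. It does not say how good this small space is. The experiments in [3] suggest that it is often nearly as good as $K^{km}(A,b)$.

For full GMRES there is a sharp description of the worst case. Suppose that the field of values $W(A)$ lies in a compact convex set $\Omega\not\ni0$. Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. Beckermann [1] proved a bound that implies

$$\|r_N^{\rm GMRES}\|\le3\gamma^N\|b\|,\qquad\gamma=1/|\Phi(0)|.\tag{1}$$

Applying (1) to each inner run gives $(3\gamma^m)^k$ for GCRO($m$). This is useful only if $m$ is so large that restarted GMRES already converges well.

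Optimality and breakdown of augmented methods are analysed in [5, 7], and truncation of GCRO in [4]. The survey [16] notes how little quantitative convergence theory exists for these methods. Güttel and Nyman bound the residuals of flexible GMRES, assuming either that every inner solve reduces its residual by a fixed factor [8] or that the inner solves stay close to one preconditioner [9]. Luneau [12] expresses the difference between an augmented method and full GMRES through an approximation error. Knyazev and Lashuk [10] show that, with arbitrary variable preconditioning, an outer minimization need not give any acceleration. We know of no published bound that recovers the rate in (1) for GCRO with short inner runs.

In the next section we prove such a bound, for the same iterates as in [3]. Section 3 discusses work and storage, and Section 4 gives three model problems.

## 2. Consequences of inner orthogonalization for the rate of convergence

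Throughout, arithmetic is exact and norms are Euclidean.

**Definition 2.1.** The matrix $A$ and the vector $b\neq0$ are real. The set $\Omega$ is compact, convex, symmetric about the real axis and not a single point, and

$$W(A)\subset\Omega\subset\{z\ne0:|\arg z|\le\theta\},\qquad0\le\theta<\pi/2.$$

With $\gamma$ as in (1), we put

$$\ell=\log(1/\gamma),\qquad\tau=1/\cos\theta,\qquad\varepsilon=\min_{z\in\Omega}\operatorname{Re}z.$$

For the residuals of GCRO($m$) we write $\rho_k=\|r_k\|^2$ and $\delta_k=\|\bar c_k\|^2=\rho_{k-1}-\rho_k$. If a residual vanishes, all later ones are taken to be zero.

Every real matrix with positive definite symmetric part admits such a set. By symmetry and convexity, $\Omega$ contains the real parts of its points, and in particular $\varepsilon\in\Omega$.

**Theorem 2.2.** *Let $A$, $b$, $\Omega$ and $\theta$ be as in Definition 2.1. Then GCRO($m$) does not break down before the solution is found, and for all $m\ge1$ and $k\ge0$,*

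$$\|r_k\|\le3\gamma^{\,ckm}\|b\|,\qquad c=2^{-34}(\cos\theta)^{5/2}.\tag{2}$$

The proof is completed in Section 2.4. It uses three known results. The first two hold for any compact convex set $\Omega$ with more than one point.

**(F1)** For $n\ge1$, the Faber polynomial $F_n$ of $\Omega$, which has degree $n$, satisfies $\|F_n(B)\|\le2$ whenever $W(B)\subset\Omega$ [1]. It also satisfies $|F_n(z)-\Phi(z)^n|\le1$ outside $\Omega$ [11]. In particular, its zeros lie in $\Omega$.

**(F2)** For $\lambda\in\Omega$ and $z\notin\Omega$ we have $\operatorname{Re}[(z-\lambda)\Phi'(z)/\Phi(z)]>0$. This is the analytic criterion for $\Omega$ to be starlike about $\lambda$ [13, Chapter 2].

**(F3)** For square matrices, with $|Y|=(Y^*Y)^{1/2}$, we have $|\det(I+Y)|\le\det(I+|Y|)$ (Weyl) and $\det(I+|Y_1+Y_2|)\le\det(I+|Y_1|)\det(I+|Y_2|)$ (Rotfel'd; see [15]).

We also use the standard inequality

$$|y^TBx|\le\tau\,(y^TBy)^{1/2}(x^TBx)^{1/2},\tag{3}$$

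valid for real $x,y$ and real $B$ with field of values in the sector of Definition 2.1. It follows from $B=H^{1/2}(I+S)H^{1/2}$, where $H$ is the symmetric part of $B$ and $S$ is skew-symmetric with $\|S\|\le\tan\theta$.

Each $B_k$ is an orthogonal compression of $A$, so $W(B_k)\subset\Omega$. Hence $B_k$ is nonsingular, and an invariant inner Krylov subspace gives $r_k=0$. Moreover, $\delta_k>0$ if $r_{k-1}\ne0$. This proves the statement on breakdown.

Three cases of (2) are immediate.

- If $m=1$, the method is GCR, and (1) applies.
- If $m\ell>3$, then by (1) each inner run multiplies the residual norm by at most $3\gamma^m\le\gamma^{m/2}$.
- If $m\ell\le3$ and $2\varepsilon\notin\Omega$, then $\operatorname{Re}z<2\varepsilon$ on $\Omega$, and (3) gives $\|B_kx\|^2\le2\varepsilon\tau^2x^TB_kx$. The first inner step alone yields $\delta_k\ge\rho_{k-1}/(2\tau^2)$. Thus $\|r_k\|\le e^{-m\ell/(12\tau^2)}\|r_{k-1}\|$.

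In Sections 2.1–2.4 we therefore assume

$$m\ge2,\qquad m\ell\le3,\qquad2\varepsilon\in\Omega.\tag{4}$$

### 2.1. The conformal map

The set $\Omega_1=2(\Omega-\varepsilon)$ is convex and lies in the closed right half-plane. It contains $0$. It also contains $\Omega$, because $(\lambda+2\varepsilon)/2\in\Omega$ for $\lambda\in\Omega$. Its exterior map is $\Phi_1(z)=\Phi(\varepsilon+z/2)$, which is negative on the negative real axis. For $z\notin\Omega_1$ and $s>0$ define

$$\psi(z)=\frac{z\Phi_1'(z)}{\Phi_1(z)},\qquad g(s)=\log|\Phi_1(-s)|.$$

Then $\psi(\infty)=1$, $\psi(-s)=sg'(s)$ and $g(2\varepsilon)=\ell$. Since $[\varepsilon,2\varepsilon]\subset\Omega$, comparison of Green functions gives $\ell\le\log(3+\sqrt8)<2$. By (F2),

$$\operatorname{Re}[\psi(z)(1-\lambda/z)]>0\qquad(\lambda\in\Omega_1),\tag{5}$$

and in particular $\operatorname{Re}\psi>0$.

Apply Harnack's inequality to $\operatorname{Re}\psi$ in the disc coordinate $1/\Phi_1$, and to $\log|\Phi_1|$ in the left half-plane. This gives the two inequalities

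$$\tanh(g(s)/2)\le\psi(-s)\le g(s).\tag{6}$$

Consequently $g$ increases from $0$ to $\infty$, and

$$g(s)/s\ \text{ is nonincreasing},\qquad\sinh(g(s)/2)/\sqrt s\ \text{ is nondecreasing}.\tag{7}$$

### 2.2. Estimates in the inner iteration

In this subsection $r_k\ne0$. In the proofs we write $B,r,r',\bar c$ for $B_k,r_{k-1},r_k,\bar c_k$ and omit the other indices $k$.

We first show that a multiple of the retained search vector is close to the residual. The scaling factor is the sum of the reciprocals of the harmonic Ritz values.

**Theorem 2.3.** *There is a number $t_k>0$ such that $p_k=\hat u_k/t_k$ and $E_k=p_k^TAp_k$ satisfy*

$$p_k-r_k\perp r_k,\qquad\|p_k-r_k\|\le\tau\sqrt{\delta_k},\qquad\bar c_k^Tp_k=t_kE_k\le\delta_k.\tag{8}$$

**Proof.** Write $\hat u=q(B)r$ with $\deg q<m$, and put $t=q(0)$. Let $G$ be the orthogonal compression of $B^{-1}$ to $\mathcal W=BK^m(B,r)$.

In the basis $Br,\dots,B^mr$ of $\mathcal W$ we have $GB^jr=B^{j-1}r$ for $j\ge2$, and $GBr=\bar c=Bq(B)r$. Hence $\operatorname{tr}G=t$.

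The field of values of $G$ lies in the sector, so the symmetric part of $G$ is positive definite with trace $t$. Therefore $t>0$ and $x^TGx\le t\|x\|^2$. By (3), $\|G\|\le\tau t$.

Since $\hat u-tr'\in\mathcal W$ and $r'\perp\mathcal W$, the projection of $\hat u=B^{-1}\bar c$ onto $\mathcal W$ is $G\bar c=\hat u-tr'$. Thus $p-r'=G\bar c/t$, which gives the first two assertions. Finally $\bar c=tBp$, so $tE=\bar c^Tp=\bar c^TG\bar c/t\le\delta$. □

The outer iteration will benefit from vectors $p_k$ of small energy $E_k$. We do not show that every inner run produces one. Instead we show that a run which fails to do so makes the next residual smoother. Put

$$\eta=\frac1{60\tau},\qquad n=\lfloor m/2\rfloor,\qquad\text{and fix $s>0$ by}\quad ng(s)=\log(1+4/\eta).\tag{9}$$

We measure smoothness by a quadratic form of Peetre's $K$-functional,

$$J_k=\min_{y\perp\operatorname{range}(C_{k-1})}\left(\|r_{k-1}-y\|^2+s^{-1}y^TAy\right).$$

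From $y^TAy\ge\varepsilon\|y\|^2$ we obtain

$$J_k\ge\rho_{k-1}\,\varepsilon/(\varepsilon+s).\tag{10}$$

**Theorem 2.4.** *We have $J_k\le4\delta_k$. Moreover, if $E_k>120\tau^2sJ_k$, then $J_{k+1}\le J_k/2$.*

**Proof.** (1) *A shifted operator.* Let $R=s(B+sI)^{-1}$ and $X=I-R=BR/s$. For real $x$,

$$x^TXx=\|Xx\|^2+s^{-1}(Rx)^TB(Rx).\tag{11}$$

Thus $\|Xx\|^2\le x^TXx$. The same argument for $B^T$ gives $\|X^Tx\|^2\le x^TXx$. Define positive numbers $\xi,\xi'$ by $\xi^2=r^TXr$ and $\xi'^2=r'^TXr'$. Taking $y=Rr$ shows that $J_k\le\xi^2$.

(2) *The mixed term.* Let $F=F_n/F_n(-s)$, where $F_n$ is the Faber polynomial of $\Omega_1$. It is real. By (F1) and (9), $\|F(B)\|\le\eta/2$ and $|F(0)|\le\eta/2$.

For the zeros $z_i$ of $F$ put $\omega_i=s/(s+z_i)$. Then $0<\operatorname{Re}\omega_i\le1$, and $\nu=-sF'(-s)=\sum_i\operatorname{Re}\omega_i$ satisfies

$$\eta/2\ge|F(0)|=\prod_i|1-\omega_i|\ge\prod_i(1-\operatorname{Re}\omega_i)\ge1-\nu.$$

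Hence the polynomial $Q=-F(1-F)/\nu$ has degree at most $m$, and

$$Q(-s)=0,\qquad Q'(-s)=-1/s,\qquad\|Q(B)\|\le\eta.$$

It follows that $z+s-zQ(z)$ is divisible by $(z+s)^2$. Therefore

$$\frac z{z+s}-\Big(\frac z{z+s}\Big)^2Q(z)$$

is a polynomial of degree at most $m$ that vanishes at $0$. Since $r'\perp BK^m(B,r)$,

$$|r'^TXr|=|r'^TXQ(B)Xr|\le\eta\xi\xi'.\tag{12}$$

Using $r=r'+\bar c$, we find $\xi^2\le\eta\xi\xi'+\xi\sqrt\delta$ and $\xi'^2\le\eta\xi\xi'+\xi'\sqrt\delta$. Thus

$$\max(\xi,\xi')\le2\sqrt\delta,\tag{13}$$

which proves the first assertion.

(3) *Large energy forces a small $t$.* Let $y$ attain $J_k$. By (3) and (8),

$$\delta=(r-y)^T\bar c+t\,y^TBp\le\sqrt\delta\left(\|r-y\|+\tau\sqrt{t\,y^TBy}\right).$$

The Cauchy–Schwarz inequality gives $\delta\le(1+\tau^2st)J_k$, and hence $E\le(1/t+\tau^2s)J_k$.

Assume from now on that $E>120\tau^2sJ_k$. Then $st<1/(119\tau^2)\le\eta/\tau$ and $\delta\le2J_k$.

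(4) *The new residual is smooth.* We have $r'^T\bar c=0$ and $R\bar c=stXp$. Hence, by (8) and (12),

$$\xi'^2=r'^TXr+st\,r'^TXp\le\eta\xi\xi'+st\left(\xi'^2+\tau\xi'\sqrt\delta\right).$$

With (13) this gives $\xi'\le5\eta\sqrt\delta$, so $\xi'^2\le50\eta^2J_k$.

(5) *Smoothness survives the next projection.* Now put $y=Rr'$ and $\beta=y^TBp/E$. By (11), $\|r'-y\|^2+s^{-1}y^TBy=\xi'^2$. By (3), $\beta^2E\le\tau^2s\xi'^2$. Thus $\beta^2\le\xi'^2/(120J_k)$, which implies $|\beta|\le1/2$ and $|\beta|\sqrt\delta\le\xi'$.

The vector $y'=(y-\beta p)/(1-\beta)$ is orthogonal to $\operatorname{range}(C_{k-1})$ and to $\bar c=tBp$. It is therefore admissible for $J_{k+1}$. Since $(1-\beta)(r'-y')=(r'-y)-\beta(r'-p)$, the triangle inequality gives

$$\sqrt{J_{k+1}}\le2\left(\xi'+|\beta|\tau\sqrt\delta+|\beta|\sqrt{E/s}\right)\le6\tau\xi'.$$

Hence $J_{k+1}\le1800\tau^2\eta^2J_k=J_k/2$. □

### 2.3. Estimates in the outer iteration

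The inner orthogonalization gives $p_i\perp\operatorname{range}(C_{i-1})$, while $Ap_k\in\operatorname{range}(C_k)$. Therefore

$$p_i^TAp_k=0\qquad(i>k).\tag{14}$$

The next theorem shows that (14) limits the number of vectors of small energy that can be generated while the residual hardly decreases. We count the zeros of a quotient of determinants, a technique familiar from eigenvalue estimates for nonselfadjoint operators; see [2].

**Theorem 2.5.** *Let $\|b\|=1$, and let $\mu_1,\dots,\mu_L$ satisfy $\mu_k\ge2^{14}\tau^2\delta_k$ and $\sum_k\mu_k\le1$. Then*

$$\sum_{k=1}^L\frac1{g(16E_k/\mu_k)}\le\frac{1344}\ell.\tag{15}$$

**Proof.** (1) *Normalization.* The hypotheses imply $1/2\le\rho_k\le1$ for $k\le L$. Put $w_k=r_k/\rho_k$. Then $w_i^Tw_k=1/\rho_{\min(i,k)}$. Hence $w_0=b$ and the increments $w_k-w_{k-1}$ are mutually orthogonal, and $\|w_k-w_{k-1}\|^2\le4\delta_k\le\mu_k$.

By (8), $b^Tp_k=r_{k-1}^Tp_k=\rho_k+t_kE_k\ge1/2$. The vector $v_k=p_k/(b^Tp_k)$ satisfies $b^Tv_k=1$ and

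$$\|v_k-w_k\|^2=\frac{\|(p_k-r_k)-t_kE_kw_k\|^2}{(b^Tp_k)^2}\le4\left(\tau^2\delta_k+\delta_k^2/\rho_k\right)\le8\tau^2\delta_k.$$

Thus $o_k=v_k-(w_{k-1}+w_k)/2$ has norm at most $4\tau\sqrt{\delta_k}$.

Let $V$ and $O$ have the columns $v_k$ and $o_k$, let $\mathbf 1$ be the vector of ones, and put

$$M=\tfrac12V^TAV,\qquad\Delta=O^TO.$$

By (14), $M$ is upper triangular. For $a\in\mathbb C^L$ we have $\|Va\|\ge|b^TVa|=|\mathbf 1^Ta|$. Therefore

$$\operatorname{Re}a^*Ma\ge\tfrac\varepsilon2|\mathbf 1^Ta|^2,\qquad\tfrac\varepsilon2\le M_{kk}\le2E_k,\qquad\Delta_{kk}\le2^{-10}\mu_k.\tag{16}$$

(2) *A majorant for the Gram matrix.* Define the real symmetric matrix $\Gamma$ and the vector $f$ by

$$a^*\Gamma a=|\mathbf 1^Ta|^2+\sum_j\mu_j|Y_j|^2,\qquad f^Ta=\mathbf 1^Ta+\sum_j\mu_jY_j,$$

where $Y_j=\tfrac12a_j+\sum_{k>j}a_k$. We have

$$Va=(\mathbf 1^Ta)w_0+\sum_jY_j(w_j-w_{j-1})+Oa,$$

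so $\frac12\|Va\|^2\le a^*(\Gamma+\Delta)a$. Since $\Omega_1$ is convex and contains $\Omega$ and $0$, it follows that for every $a$,

$$a^*Ma=\lambda\,a^*(\Gamma+\Delta)a\quad\text{for some }\lambda\in\Omega_1.\tag{17}$$

For $i>k$ we have $\Gamma_{ik}=1+\sum_{j<k}\mu_j+\mu_k/2=f_k$, while $\Gamma_{kk}=f_k-\mu_k/4$. Hence

$$\Gamma=\mathbf 1f^T-T,\qquad T\text{ upper triangular},\qquad T_{kk}=\mu_k/4.\tag{18}$$

Also $ff^T\preceq2\Gamma$, by the Cauchy–Schwarz inequality.

(3) *An analytic function with known zeros.* Put

$$s_*=\varepsilon/16,\qquad s_k=8M_{kk}/\mu_k,\qquad\psi_*=\psi(-s_*),\qquad\psi_k=\psi(-s_k),\qquad\Sigma=\sum_k\psi_*/\psi_k.$$

By (16), $s_*<s_k\le16E_k/\mu_k$. Our aim is to bound $\Sigma$.

Let $\chi(z)$ be the diagonal matrix with entries

$$\chi_k(z)=\tfrac18\mu_k\psi_k^{3/2}\psi(z)^{-1/2}.$$

We take the principal root, so $\operatorname{Re}\chi_k\ge|\chi_k|/\sqrt2$. Define

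$$Z(z)=\psi(z)(\Gamma+\Delta-M/z)+\chi(z)+\psi_*(\mathbf 1\mathbf 1^T+ff^T),$$

$$Z_0(z)=\psi(z)(-T-M/z)+\chi(z).$$

By (5) and (17), the Hermitian part of $Z(z)$ is at least

$$P(z)=\operatorname{Re}\chi(z)+\psi_*(\mathbf 1\mathbf 1^T+ff^T)\succ0.$$

Thus $D=\det Z_0/\det Z$ is analytic outside $\Omega_1$, including at infinity. The matrix $Z_0$ is triangular, and its $k$th diagonal entry vanishes at $-s_k$. So $D$ has the zeros $-s_1,\dots,-s_L$, counted with multiplicity.

(4) *An upper bound for $D$.* If a matrix $Z$ has Hermitian part at least $P\succ0$, then $\|P^{1/2}Z^{-1}P^{1/2}\|\le1$. For any matrices $S_i$, (F3) then gives

$$\Big|\det\Big(Z+\sum_iS_i\Big)\Big|\le|\det Z|\prod_i\det\left(I+|P^{-1/2}S_iP^{-1/2}|\right).\tag{19}$$

By (18), $Z-Z_0=\psi_*\mathbf 1\mathbf 1^T+\psi_*ff^T+\psi\mathbf 1f^T+\psi\Delta$. Both $\mathbf 1^TP^{-1}\mathbf 1$ and $f^TP^{-1}f$ are at most $1/\psi_*$. The first three terms therefore contribute at most $4(1+|\psi|/\psi_*)$ to (19).

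For the last term we use $P\succeq\operatorname{Re}\chi$, Hadamard's inequality and (16). Its contribution is at most

$$\prod_k\Big(1+\frac{|\psi|\Delta_{kk}}{\operatorname{Re}\chi_k}\Big)\le\prod_k\Big(1+\Big|\frac\psi{18\psi_k}\Big|^{3/2}\Big),\tag{20}$$

because $8\sqrt2\cdot18^{3/2}=864<2^{10}$.

The function $\log(1+|w|^{3/2})$ is subharmonic and grows logarithmically. In $\operatorname{Re}w>0$ it is therefore bounded by the Poisson integral $h(w)$ of its boundary values. For $x>0$,

$$h(x)\le\frac{2x}\pi\int_0^\infty\frac{\log(1+y^{3/2})}{y^2}\,dy=\frac{4x}{\sqrt3}\le3x.\tag{21}$$

We obtain

$$|D(z)|\le4\sqrt2\,\Big|1+\frac{\psi(z)}{\psi_*}\Big|\exp\sum_kh\Big(\frac{\psi(z)}{18\psi_k}\Big).$$

The logarithm of the right-hand side is harmonic on a simply connected domain. Hence the right-hand side is the modulus of a zero-free analytic function. At $-s_*$ it is at most $8\sqrt2\,e^{\Sigma/6}$.

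Divide $D$ by this function and factor out its known zeros by Schwarz's lemma. We use the coordinate $\zeta=(\Phi_1+1)/(\Phi_1-1)$, which ranges over the right half-plane and satisfies $\zeta(-x)=\tanh(g(x)/2)$ for $x>0$. With $\zeta_*=\zeta(-s_*)$ and $\zeta_k=\zeta(-s_k)$, the $k$th zero contributes the factor

$$\frac{\zeta_k-\zeta_*}{\zeta_k+\zeta_*}\le e^{-2\zeta_*/\zeta_k}.$$

Since $g(s_*)\le\ell<2$, we have $\zeta_*\ge g(s_*)/3$. By (6), $\zeta_*\ge\psi_*/3$ and $\zeta_k\le\psi_k$. Consequently

$$|D(-s_*)|\le8\sqrt2\,e^{\Sigma/6-2\Sigma/3}.\tag{22}$$

(5) *A lower bound for $D$.* In this step everything is evaluated at $z=-s_*$. Let $Z_1=\psi_*(\Gamma+M/s_*)+\chi$, with Hermitian part $P_1$. By (16) and $ff^T\preceq2\Gamma$,

$$P_1\succeq\chi,\qquad\psi_*\mathbf 1^TP_1^{-1}\mathbf 1\le\tfrac18,\qquad\psi_*f^TP_1^{-1}f\le2.$$

Hence $|\psi_*f^TZ_1^{-1}\mathbf 1|\le1/2$. Since $Z_0=Z_1-\psi_*\mathbf 1f^T$, we get $|\det Z_0|\ge\frac12|\det Z_1|$.

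On the other hand, $Z=Z_1+\psi_*(\mathbf 1\mathbf 1^T+ff^T+\Delta)$. So (19)–(21), applied to $Z_1$ and $P_1$, give $|\det Z|\le\frac98\cdot3\,e^{\Sigma/6}|\det Z_1|$. Thus

$$|D(-s_*)|\ge\tfrac18e^{-\Sigma/6}.\tag{23}$$

Together, (22) and (23) give $e^{\Sigma/3}\le64\sqrt2$, so $\Sigma\le14$. Finally, by (6) and (7),

$$\psi_k\le g(16E_k/\mu_k),\qquad\psi_*\ge\zeta_*\ge g(s_*)/3\ge\ell/96.$$

This proves (15). □

### 2.4. Combination of the inner and outer estimates

**Proof of Theorem 2.2.** It remains to treat case (4). Normalize $\|b\|=1$ and suppose that

$$\delta_1+\dots+\delta_L\le2^{-15}\tau^{-2}.\tag{24}$$

We will bound $L$. Put $\sigma=2\sinh(g(s)/2)$. By (9), the convexity of $\sinh$ on $[0,\infty)$ and $n\ge m/3$,

$$\sigma\le\sqrt{1+240\tau}/n\le48\sqrt\tau/m.$$

By (7), $g(2^{-j}s)\le2^{-j/2}\sigma$. Hence, for integers $j\ge0$,

$$j+1\le2\cdot2^{j/2}\le\frac{2\sigma}{g(2^{-j}s)}.\tag{25}$$

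Call iteration $k$ *good* if $E_k\le120\tau^2sJ_k$, and *bad* otherwise. Split $1,\dots,L$ into groups, each consisting of $j\ge0$ consecutive bad iterations followed by a good one. A final sequence of bad iterations may be left over.

For a bad iteration put $\mu_k=2^{14}\tau^2\delta_k$. For the good iteration $k$ that ends a group of length $j+1$, put $\mu_k=2^{14}\tau^2(\delta_k+\delta_{k-j})$. Each $\delta_i$ is used at most twice, so (24) gives $\sum_k\mu_k\le1$.

For a good $k$, Theorem 2.4 gives $J_k\le2^{-j}J_{k-j}\le4\cdot2^{-j}\delta_{k-j}$. Therefore

$$16E_k/\mu_k\le7680\cdot2^{-14}\,2^{-j}s\le2^{-j}s.$$

By (25) and Theorem 2.5, the groups have total length at most $2688\,\sigma/\ell$.

Suppose that $j\ge1$ bad iterations are left over. Then (10), Theorem 2.4 and (24) give

$$\frac\varepsilon{2(\varepsilon+s)}\le J_{L+1}\le\frac{2^{-j}}4.$$

Thus $2^{-j}s\ge\varepsilon$, so $g(2^{-j}s)\ge\ell/2$ by (7). Now (25) yields $j\le4\sigma/\ell$. Altogether,

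$$L\le2692\,\sigma/\ell\le2^{17}\sqrt\tau/(m\ell).$$

It follows that (24) fails for $L_0=\lfloor2^{17}\sqrt\tau/(m\ell)\rfloor+1$, and therefore

$$\|r_{L_0}\|\le\exp(-2^{-16}\tau^{-2})\,\|r_0\|.$$

The iterations after any index $i$ are those of GCRO($m$) for the operator $B_{i+1}$ and the right-hand side $r_i$, and $W(B_{i+1})\subset\Omega$. So the same reduction occurs in every $L_0$ consecutive iterations. Since $m\ell\le3$, we have $L_0\le2^{18}\sqrt\tau/(m\ell)$. Hence

$$\|r_k\|\le\exp\left(-2^{-16}\tau^{-2}\lfloor k/L_0\rfloor\right)\le3\exp\left(-2^{-34}\tau^{-5/2}km\ell\right).\qquad\square$$

### 2.5. Comparison with full GMRES

Let $\mathcal R_{k,m}$ be the supremum of $\|r_k\|/\|b\|$ for GCRO($m$) over all real systems, of any dimension, with $W(A)\subset\Omega$. Let $\mathcal G_N$ be the corresponding supremum for $N$ steps of full GMRES. The following theorem shows that the exponent in (2) is optimal apart from the factor $c$. Its lower bound is the classical Bernstein–Walsh argument.

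**Theorem 2.6.** *Let $\Omega$ be as in Definition 2.1 and $c$ as in (2). Then*

$$\gamma^{km}\le\mathcal G_{km}\le\mathcal R_{k,m}\le3\gamma^{ckm}\le3\,\mathcal G_{\lfloor ckm\rfloor}.$$

**Proof.** By induction $x_k\in K^{km}(A,b)$, which gives the second inequality. The third is Theorem 2.2. It remains to show that $\mathcal G_N\ge\gamma^N$ for every $N$.

Let $\omega$ be the harmonic measure of the exterior of $\Omega$ at $0$. If $q$ is a polynomial with $\deg q\le N$ and $q(0)=1$, then $\log|q/\Phi^N|$ is subharmonic in that exterior. Jensen's inequality gives $\int|q|^2d\omega\ge\gamma^{2N}$.

By Carathéodory's theorem there is a probability measure with finitely many nodes $\lambda_i\in\partial\Omega$ and weights $\alpha_i$ that gives the same integrals for all such $q$. Let $A$ be block diagonal, with real normal $2\times2$ blocks having eigenvalues $\lambda_i,\bar\lambda_i$. Let the corresponding blocks of $b$ have norm $\sqrt{\alpha_i}$. Then $W(A)\subset\Omega$, $\|b\|=1$, and $\|q(A)b\|^2=\int|q|^2d\omega$ for all such real $q$. □

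## 3. Work and storage

By Theorem 2.2, GCRO($m$) reaches a relative residual $\mathrm{tol}<1$ within $N+m$ matrix–vector products, where

$$N=\frac{\log(3/\mathrm{tol})}{c\,\ell}.$$

The number $N$ does not depend on $m$. The method needs no knowledge of $\Omega$, since the shift $s$ occurs only in the analysis.

After $k$ outer iterations the method stores $O(m+k)$ vectors and has computed $O(km(m+k))$ inner products. With $m$ of order $\sqrt N$, it uses $O(\sqrt N)$ vectors and $O(N^{3/2})$ inner products. By comparison, $N$ steps of full GMRES use of order $N$ vectors and $N^2$ inner products.

The inner length may also vary. For $m\ge2$ the proof uses only that every inner run has at least $m$ steps, so (2) remains valid under that condition.

## 4. Model problems

We evaluate the bound for three classes as $\kappa\to\infty$. The counts below omit the additive term $m$ for completing the last inner run.

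**Problem 1.** Let $A$ be symmetric with spectrum in $\Omega=[1,\kappa]$. Then $\theta=0$ and $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. GCRO($m$) needs $O(\sqrt\kappa\,\log(3/\mathrm{tol}))$ matrix–vector products, with an absolute constant. For $m\le\sqrt\kappa$, applying the Chebyshev bound separately to each inner run gives only $O((\kappa/m)\log(3/\mathrm{tol}))$.

**Problem 2.** Let $\Omega=\{z:1\le\operatorname{Re}z\le\kappa,\ |\arg z|\le\theta\}$, with $\theta$ fixed. This set lies in a triangle with apex $0$ and exterior angle $2\pi-2\theta$. The Green function of the exterior of that triangle is of order $\kappa^{-\pi/(2\pi-2\theta)}$ at $-1$. By monotonicity and Harnack's inequality, $\ell$ is at least half this value. The count is therefore $O(\kappa^{\pi/(2\pi-2\theta)}\log(3/\mathrm{tol}))$, uniformly in $m$.

**Problem 3.** Let $A=H+S$, where $H$ is symmetric with spectrum in $[1,\kappa]$ and $S$ is skew-symmetric. Assume that, for a fixed $\beta>0$ and all complex $x$,

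$$|x^*Sx|\le\beta\,\|x\|\,(x^*Hx)^{1/2}.$$

This is the usual relation between a convection term and a diffusion term. We may take

$$\Omega=\{z:1\le\operatorname{Re}z\le\kappa,\ (\operatorname{Im}z)^2\le\beta^2\operatorname{Re}z\},\qquad\tan\theta=\beta.$$

This set lies in the ellipse with centre $\kappa+\frac12$ and semi-axes $\kappa$ and $\beta\sqrt{2\kappa}$. Hence

$$\ell\ge\log\frac{\kappa+\frac12+\sqrt{(1+2\beta^2)\kappa+\frac14}}{\kappa+\beta\sqrt{2\kappa}}=\frac{\sqrt{1+2\beta^2}-\sqrt2\,\beta+o(1)}{\sqrt\kappa}.$$

So GCRO($m$) needs $O(\sqrt\kappa\,\log(3/\mathrm{tol}))$ matrix–vector products, with a constant depending only on $\beta$. A bound based on the enclosing sector would give the larger power of $\kappa$ from Problem 2.

## 5. Conclusions

The optimality theorem of [3] concerns the $k+m-1$ directions that GCRO($m$) has available. We have extended it to a comparison with the whole Krylov subspace. For every set $\Omega$ in Definition 2.1 and every inner length, the unmodified method attains the worst-case rate of full GMRES up to a factor in the exponent that depends only on $\theta$.

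The comparison is between worst cases over a class of real matrices with positive definite symmetric part. It does not show that the two methods behave alike on each individual system. The constant $2^{-34}$ has not been optimized and is far too small to predict practical iteration counts. We do not know whether the dependence on $\theta$ is necessary.
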